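# WHEN DOES THE LOWER SUBDIFFERENTIAL DETERMINE A QUASICONVEX FUNCTION?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a lower semicontinuous quasiconvex function which is bounded below on a real Banach space $X$ can be recovered, up to an additive constant, from its lower subdifferential in the sense of Plastria. For the class of such functions with bounded sublevel sets, the answer is positive if and only if $X$ has the Radon–Nikodým property, and then the least norm of the lower subgradients at each point already suffices. For the class of real-valued continuous ones, with arbitrary sublevel sets, it is positive if and only if $X$ is finite dimensional. For the Lipschitzian ones it is positive in every $X$. In the positive cases we give an integration formula. In the negative cases we construct nonconstant, uniformly continuous quasiconvex functions which have no lower subgradient outside their set of minimizers.

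## 1 Introduction

Nothing but a constant is lost when a proper lower semicontinuous (l.s.c.) convex function on a Banach space is replaced by its subdifferential, and Rockafellar's formula restores the function [16]. In his survey [12], Penot compares the many substitutes which have been proposed for quasiconvex functions and asks whether they are useful. Being able to restore the function is a demanding test of usefulness, and it is the one we apply here.

Most candidates fail it on the real line (section 7). The all-purpose subdifferentials do not measure jumps, and the conical ones do not measure values. De Pascale and Pegon [5] have recently shown that every cyclically quasimonotone operator on a separable Banach space is contained in the normal cone operator of a quasiconvex function. They also show that the uniqueness half of Rockafellar's theorem breaks down for normal cones: even the family of sublevel sets is not determined.

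There remains Plastria's lower subdifferential [15], which is singled out in [12] for its closeness to the subdifferential of convex analysis. Bachir, Daniilidis and Penot [1] used a condition akin to cyclic monotonicity to embed a given operator in the lower subdifferential of some quasiconvex function. Our question is whether a given function is the only one having its lower subdifferential. A first difficulty is that the usual existence criteria for lower subgradients rest on a Lipschitz condition ([15], [10], [12, Cor. 32]).

We answer the question for three classes of l.s.c. quasiconvex functions, all assumed to be bounded below; the statements are in section 2. For functions with bounded sublevel sets, which may be discontinuous and extended real-valued, uniqueness holds exactly in the spaces with the Radon–Nikodým property (RNP). These include reflexive spaces and separable duals. For real-valued continuous functions with arbitrary sublevel sets, it holds exactly in finite dimensions. For Lipschitzian functions it always holds. The positive assertions are proved in sections 3 to 5.

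The negative assertions come from section 6. In every space without the RNP we build a quasiconvex function with bounded sublevel sets whose lower subdifferential is empty except at its unique minimizer. Near $0$, its modulus of continuity can be bounded by any prescribed $\sigma$ with $\sigma(r)/r\to\infty$. In such spaces the Lipschitz condition in Plastria's existence theorem is therefore sharp.

In the first class, under the RNP, one number at each point is enough: the least norm of a lower subgradient. For convex functions bounded below this phenomenon is known [13], [18]. Its known extension to all l.s.c. functions bounded below uses the global slope $\sup_{u\ne x}(f(x)-f(u))^+/\|x-u\|$; see [18], [8] and, for an integration formula, [9]. Those results do not apply to our data, since the global slope is only a minorant of the least norm. Indeed they hold in every complete metric space, whereas our statement characterizes the RNP. For a nondecreasing function of one variable, the least norm is a one-sided Hardy–Littlewood maximal function of the derivative. In dimension one our result is thus essentially the uniqueness theorem of Ephremidze and Fujii [7].

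Several ideas are borrowed. Our descent argument follows the pattern used for global slopes in [18], [8], [9], with Stegall's variational principle [17] in place of Ekeland's. The RNP has been used to integrate Fenchel subdifferentials of nonconvex functions in [3], and its link with norm attainment goes back to Bourgain [2]. Lemma 11 is in the spirit of Mas-Colell's recovery of Lipschitzian preferences from demand [11].

## 2 Lower subgradients, chains and slopes

In the sequel $X\neq\{0\}$ is a real Banach space with closed unit ball $B_X$, and functions are proper with values in $\mathbb R\cup\{+\infty\}$. We write $r^+:=\max(r,0)$, and $[f\le t]$, $[f<t]$ for sublevel sets. For $x\in\operatorname{dom}f$ the **lower subdifferential** is given by

$$y\in\partial^<f(x)\iff \langle y,u-x\rangle\le f(u)-f(x)\quad\forall u\in[f<f(x)],$$

or, equivalently, by

$$y\in\partial^<f(x)\iff f(x)-f(u)\le\langle y,x-u\rangle^+\quad\forall u\in \operatorname{dom}f. \tag{1}$$

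We set $\partial^<f(x)=\emptyset$ outside $\operatorname{dom}f$. The set $\partial^<f(x)$ is weak* closed. It equals $X^*$ if $x$ is a minimizer, and it does not contain $0$ otherwise. The **lower slope** of $f$ is

$$s_f(x):=\min\{\|y\|:y\in\partial^<f(x)\},\qquad \min\emptyset:=+\infty .$$

For convex $f$ it is the distance from $0$ to the Fenchel subdifferential [12, Prop. 19].

Let $\mathcal Q(X)$ be the set of l.s.c. quasiconvex functions on $X$ which are bounded below. We consider three subclasses:

- $\mathcal Q_b(X)$, whose members have bounded sublevel sets $[f\le t]$, $t\in\mathbb R$;
- $\mathcal Q_c(X)$, whose members are real-valued and continuous;
- $\mathcal Q_L(X)$, whose members are real-valued and Lipschitzian.

Given an operator $T:X\rightrightarrows X^*$ with domain $D(T)$, we modify Rockafellar's chains by taking positive parts. For $x\in D(T)$ and $v\in X$ we set

$$c_T(x,v):=\inf\Big\{\sum_{i=0}^n\langle y_i,x_i-x_{i+1}\rangle^+ : n\ge0,\ x_0=x,\ x_{n+1}=v,\ y_i\in T(x_i)\Big\},$$

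$$V_T(x):=\sup_{v\in X}c_T(x,v).$$

When $T=\partial^<f$, summing (1) along a chain gives

$$V_T(x)\ge f(x)-\inf f\qquad\forall x\in D(T). \tag{2}$$

The integration formula we aim at is

$$f(x)=\inf f+V_T(x)\qquad\forall x\in D(T). \tag{3}$$

To reach the points outside $D(T)$ we use one of the two relations

$$[f\le t]=\overline{\mathrm{co}}\,\big([f\le t]\cap D(T)\big)\qquad\forall t\in\mathbb R, \tag{4}$$

$$f(u)=\sup\{f(x)-\langle y,x-u\rangle^+ : x\in D(T),\ y\in T(x)\}\qquad\forall u\in X. \tag{5}$$

Together with (3), either of them expresses $f-\inf f$ in terms of $T$ alone.

**Theorem 1** *The following assertions are equivalent:*

*(a) $X$ has the Radon–Nikodým property;*

*(b) for each $f\in\mathcal Q_b(X)$, relations (3) and (4) hold with $T=\partial^<f$;*

*(c) two elements of $\mathcal Q_b(X)$ with the same lower subdifferential differ by a constant;*

*(d) two elements of $\mathcal Q_b(X)$ with the same lower slope differ by a constant;*

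*(e) each real-valued, uniformly continuous $f\in\mathcal Q_b(X)$ has a lower subgradient at some point which is not a minimizer;*

*(f) the norm is the only 1-Lipschitzian $f\in\mathcal Q_b(X)$ such that $f(0)=s_f(0)=0$ and $s_f=1$ on $X\setminus\{0\}$.*

**Theorem 2** *(a) If $f\in\mathcal Q_L(X)$ and $T=\partial^<f$, then $D(T)=X$ and (3) holds. Thus two elements of $\mathcal Q_L(X)$ with the same lower subdifferential differ by a constant.*

*(b) The same uniqueness property holds in $\mathcal Q_c(X)$ if and only if $X$ is finite dimensional. In that case each $f\in\mathcal Q_c(X)$ satisfies (3) and (5).*

The proofs are completed at the end of section 6. We will need Plastria's existence result ([15]; see also [12, Prop. 21]), whose short proof we recall.

**Lemma 3** *Let $f:X\to\mathbb R$ be quasiconvex and Lipschitzian with rate $\ell$. If $w\in X^*\setminus\{0\}$ satisfies $\langle w,u-x\rangle<0$ for each $u\in[f<f(x)]$, then $\ell w/\|w\|\in\partial^<f(x)$. In particular $s_f\le\ell$ on $X$.*

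Proof. One has $f\ge f(x)$ on $x+\ker w$. For $u\in[f<f(x)]$ it follows that

$$f(x)-f(u)\le \ell\,\mathrm{dist}(u,x+\ker w)=\ell\langle w,x-u\rangle/\|w\|.$$

Such a $w$ exists because $[f<f(x)]$ is open and convex and does not contain $x$. □

## 3 Integration via linear perturbations

Lower subgradients will be produced through the following observation: if $z\in X^*$ and $x$ minimizes $f-z$ on a sublevel set $[f\le t]$, then $z\in\partial^<f(x)$. Let us isolate what we need from such minimizations.

**Definition 4** *A function $f$ has property (A) if for any $u\in\operatorname{dom}f$, any $y\in X^*$ which is bounded above on $[f\le f(u)]$ and any $\varepsilon>0$, there exist $x\in[f\le f(u)]$ and $y'\in\partial^<f(x)$ such that*

$$\|y'-y\|<\varepsilon,\qquad\langle y'-y,x\rangle<\varepsilon,\qquad f(x)-\langle y,x\rangle<f(u)-\langle y,u\rangle+\varepsilon .$$

**Lemma 5** *If $X$ has the RNP, each $f\in\mathcal Q_b(X)$ has property (A).*

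Proof. Stegall's principle ([17], [14, Theorem 5.15]) reads as follows. If $K$ is a nonempty closed bounded convex subset of a space with the RNP and $\varphi:K\to\mathbb R$ is l.s.c. and bounded below, then $\varphi-z$ attains its minimum on $K$ for functionals $z$ of arbitrarily small norm.

Take $K=[f\le f(u)]$ and $\varphi=f-y$, let $x$ be a minimizer of $\varphi-z$, and set $y':=y+z\in\partial^<f(x)$. Then $\varphi(x)\le\varphi(u)+\langle z,x-u\rangle$. Since $K$ is bounded, the three inequalities hold when $\|z\|$ is small. □

**Proposition 6** *If $f$ is bounded below and has property (A), then (3) holds with $T=\partial^<f$.*

Proof. Fix $x_0\in D(T)$, $y_0\in T(x_0)$, $v\in X$ and $q\in\,]0,1[$. We construct $x_k\in D(T)$ and $y_k\in T(x_k)$ such that

$$0\le q\langle y_k,x_k-x_{k+1}\rangle\le f(x_k)-f(x_{k+1}),\qquad \langle y_{k+1}-qy_k,x_{k+1}-v\rangle\le2^{-k}. \tag{6}$$

If $qy_k\in T(x_k)$, we take $(x_{k+1},y_{k+1}):=(x_k,qy_k)$. Otherwise there is $u\in[f<f(x_k)]$ with

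$$f(u)-\langle qy_k,u\rangle<f(x_k)-\langle qy_k,x_k\rangle .$$

As $y_k\in T(x_k)$, the functional $y_k$ is bounded above by $\langle y_k,x_k\rangle$ on $[f\le f(u)]$. Property (A), applied to $u$ and $qy_k$ with $\varepsilon$ small enough, provides a pair satisfying (6).

By (6) the numbers $\alpha_k:=\langle y_k,x_k-v\rangle$ satisfy $\alpha_{k+1}\le q\alpha_k+2^{-k}$, so that $\alpha_k^+\to0$. The chain $x_0,\dots,x_n,v$ gives

$$c_T(x_0,v)\le q^{-1}\big(f(x_0)-\inf f\big)+\alpha_n^+ .$$

Letting $n\to\infty$ and $q\to1$, and taking the supremum over $v$, we get the inequality opposite to (2). □

**Proposition 7** *If $X$ has the RNP and $f\in\mathcal Q_b(X)$, then (4) holds with $T=\partial^<f$.*

Proof. The set $K:=[f\le t]$ is closed and convex. Suppose some $u\in K$ is outside $\overline{\mathrm{co}}(K\cap D(T))$. Separating and rescaling, we find $y\in X^*$ with $\langle y,u-x\rangle\ge t-\inf f+1$ for all $x\in K\cap D(T)$. But (A) with $\varepsilon=1$ yields such an $x$ with $\langle y,u-x\rangle<f(u)-f(x)+1$, a contradiction. □

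To compare two functions through their lower slopes only, we let one of them supply the functionals of the chain and the other supply its points. This also gives a stability estimate; a square-root estimate for convex functions was obtained in [4].

**Theorem 8** *Suppose $X$ has the RNP. Let $f\in\mathcal Q_b(X)$, let $g$ be l.s.c. and quasiconvex, and suppose $s_g\le s_f+\eta$ for some $\eta\ge0$. Then for $x\in\operatorname{dom}f$ and $v\in\operatorname{dom}g$ one has*

$$g(x)-g(v)\le\Big(\sqrt{f(x)-\inf f}+\sqrt{\eta R}\Big)^2,\qquad R:=\sup\{\|u-v\|:f(u)\le f(x)\}.$$

*In particular, if $s_g\le s_f$, then $g$ is bounded below and $g-\inf g\le f-\inf f$.*

Proof. Let $E:=[f\le f(x)]\cap D(\partial^<f)$. The sublevel sets of $g$ are closed and convex, and $x\in\overline{\mathrm{co}}\,E$ by Proposition 7. Hence it suffices to prove the stated bound for $g(x_0)-g(v)$, where $x_0\in E$ is arbitrary.

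Fix $q\in\,]0,1[$ and $\varepsilon>0$, and set $\varepsilon_k:=2^{-k-1}\varepsilon$. Given $x_k\in E$, choose $z_k\in\partial^<g(x_k)$ with $\|z_k\|\le s_f(x_k)+\eta$. Property (A) for $f$, applied to $x_k$, $qz_k$ and $\varepsilon_k$, gives $x_{k+1}\in E$ with $f(x_{k+1})\le f(x_k)$ and

$$s_f(x_{k+1})\le q\|z_k\|+\varepsilon_k,\qquad q\langle z_k,x_k-x_{k+1}\rangle^+\le f(x_k)-f(x_{k+1})+\varepsilon_k .$$

The first inequality shows that $\limsup_k\|z_k\|\le\eta/(1-q)$. The second one, together with (1) for $g$, gives

$$g(x_0)-g(v)\le\sum_{k<n}\langle z_k,x_k-x_{k+1}\rangle^++\langle z_n,x_n-v\rangle^+\le\frac{f(x)-\inf f+\varepsilon}{q}+\|z_n\|R .$$

Thus $g(x_0)-g(v)\le(f(x)-\inf f)/q+\eta R/(1-q)$. The infimum of the right-hand side over $q$ is the stated bound. □

## 4 The finite dimensional case

In this section $\dim X<\infty$, and sublevel sets may be unbounded or contain lines. We use a standard fact. Let $K$ be a nonempty closed convex set with lineality space $N$, and let $M$ be a complement of $N$. The recession cone of $K\cap M$ is pointed, so some $b\in X^*$ vanishing on $N$ is negative on its nonzero elements. Then

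$$\sup_K b<\infty\quad\text{and}\quad K\cap M\cap[b\ge r]\ \text{ is compact for each } r\in\mathbb R. \tag{7}$$

**Lemma 9** *If $\dim X<\infty$, each $f\in\mathcal Q(X)$ has property (A).*

Proof. Let $N(u)$ be the lineality space of $[f\le f(u)]$. We argue by induction on $\dim N(u)$.

Given $u,y,\varepsilon$, let $K:=[f\le f(u)]$, take $M$ and $b$ as in (7), and set $\beta:=\sup_Kb$. Choose $\delta>0$ so that $\delta\|b\|$, $\delta\beta$ and $\delta(\beta-\langle b,u\rangle)$ are less than $\varepsilon/2$. Set

$$z:=y+\delta b,\qquad\varphi:=f-z,\qquad Z:=K\cap[\varphi\le\varphi(u)].$$

The functional $z$ is bounded above on $K$, hence vanishes on $N(u)$. We claim that there are $x\in K$ and $y'\in\partial^<f(x)$ with

$$\|y'-z\|<\varepsilon/2,\qquad\langle y'-z,x\rangle<\varepsilon/2,\qquad\varphi(x)<\varphi(u)+\varepsilon/2. \tag{8}$$

For $u'\in Z$ one has $N(u')\subset N(u)$. If this inclusion is strict for some $u'\in Z$, the induction hypothesis applied to $u'$, $z$, $\varepsilon/2$ proves the claim.

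Otherwise the projection of any $u'\in Z$ onto $M$ along $N(u)$ lies in $[f\le f(u')]$, so that projecting does not increase $\varphi$. Hence $\inf_K\varphi=\inf_{Z\cap M}\varphi$. On $Z$ one has $\delta b\ge\inf f-\sup_Ky-\varphi(u)$, so the closed set $Z\cap M$ is compact by (7). Thus $\varphi$ attains its minimum on $K$ at some $x$, and (8) holds with $y'=z$.

By the choice of $\delta$, the inequalities (8) imply those of (A). □

**Proposition 10** *If $\dim X<\infty$ and $f\in\mathcal Q_c(X)$, then (5) holds with $T=\partial^<f$.*

Proof. By (1) the supremum is at most $f(u)$, with equality if $u$ is a minimizer. Suppose $f(u)>\inf f$. The lineality space of $K_t:=[f\le t]$ is nondecreasing in $t$, hence equal to a fixed $N$ on some interval $]t_0,f(u)[$ with $t_0\ge\inf f$. Fix $s<t$ in this interval, and take $M$ and $b$ as in (7) for $K_t$.

Separating $u$ from $K_t$ and adding a small positive multiple of $b$, we obtain $\theta\in X^*$ such that $\sup_{K_t}\theta<\langle\theta,u\rangle$ and the sets $K_t\cap M\cap[\theta\ge r]$ are compact. As $K_s=(K_s\cap M)+N$, the functional $\theta$ attains its maximum on $K_s$. By continuity $K_s\subset\operatorname{int}K_t$, so there is $u'\in K_t$ with $\langle\theta,u'\rangle>\sup_{K_s}\theta$.

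For $\lambda>0$, property (A) applied to $u'$, $\lambda\theta$ and $\varepsilon=1$ gives $x\in K_t$ and $y'\in T(x)$ with

$$\lambda\langle\theta,u'-x\rangle<t-\inf f+1,\qquad\langle y',x-u\rangle\le\lambda\Big(\sup_{K_t}\theta-\langle\theta,u\rangle\Big)+1+\|u\| .$$

For $\lambda$ large, the first inequality forces $f(x)>s$ and the second gives $\langle y',x-u\rangle\le0$. So the supremum in (5) is at least $s$, which is arbitrarily close to $f(u)$. □

## 5 Lipschitzian functions

For Lipschitzian functions no variational principle is needed, because chains can travel along the boundary of a sublevel set at arbitrarily small cost.

Let $f\in\mathcal Q_L(X)$ with $\inf f=0$, and let $T=\partial^<f$. By Lemma 3, $D(T)=X$. Fix $v\in X$ and set $g:=c_T(\cdot,v)$. Then $g$ is finite and nonnegative, and it vanishes at $v$ and at the minimizers of $f$. Adding one link to a chain gives

$$g(x)\le g(u)+\langle y,x-u\rangle^+\qquad\forall x,u\in X,\ y\in T(x). \tag{9}$$

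In particular $g$ is Lipschitzian, by Lemma 3. We have to prove that $g\le f$.

For $s>0$ let $U_s:=[f<s]$, and let $Y_s$ be the set of nonzero functionals which are bounded above on $U_s$. If $y\in Y_s$, $o\in U_s$ and $\langle y,p\rangle>0$, the ray $o+\mathbb R_+p$ meets the boundary of $U_s$ at a single point $e(o,p)=o+\tau(o,p)p$, and $f=s$ there.

We call two nonzero functionals *opposite* if one is a negative multiple of the other. Two nonzero functionals which are not opposite are both positive at some vector.

**Lemma 11** *For $y\in Y_s$, the function $g\circ e$ has a constant value $\gamma_s(y)$ on $U_s\times[y>0]$. Moreover:*

*(a) $\gamma_s(y)=\gamma_s(y')$ if $y'\in Y_s$ is not opposite to $y$;*

*(b) $g(o)\le\gamma_s(y)$ if $o\in U_s$ and some nonzero $y'\in T(o)$ is not opposite to $y$;*

*(c) $\gamma_s(y)\le g(x)$ if $x\notin U_s$ and $\langle y,x-o\rangle>0$ for some $o\in U_s$.*

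Proof. The function $\tau(\cdot,p)$ is concave on the open set $U_s$, and $1/\tau(o,\cdot)$ is the gauge of $U_s-o$. Both are positive and Lipschitzian along the segments we consider. Moving first $o$ and then $p$ along a segment, we can therefore join any two values of $e$ by a Lipschitzian curve $\xi$ which lies in the boundary of $U_s$ and in a finite dimensional subspace.

Let $r$ be an interior parameter at which $\xi$ and $g\circ\xi$ are differentiable. The set $\xi(r)+\mathbb R\xi'(r)$ misses $U_s$. Otherwise, as $U_s$ is open and convex, $\xi(r+h)$ would belong to $U_s$ for all small $h$ of one sign. By separation and Lemma 3 there is $w\in T(\xi(r))$ with $\langle w,\xi'(r)\rangle=0$. Then (9) gives $g(\xi(r+h))\ge g(\xi(r))-o(|h|)$, whence $(g\circ\xi)'(r)=0$. So $g\circ\xi$ is constant.

For (a) and (b), take $p$ at which $y$ and $y'$ are both positive; in case (b), relation (9) gives $g(o)\le g(e(o,p))$. For (c), the point $e:=e(o,x-o)$ belongs to $]o,x]$. Any $w\in T(e)$ satisfies $\langle w,e-o\rangle>0$, hence $\langle w,e-x\rangle\le0$, and (9) gives $g(e)\le g(x)$. □

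**Proposition 12** *Each $f\in\mathcal Q_L(X)$ satisfies (3) with $T=\partial^<f$.*

Proof. We keep the notation above. In view of (2), it suffices to show that for $\lambda>1$ and $\mu>0$ the set $E:=[g\ge\lambda f+\mu]$ is empty. Suppose it is not, and let $t:=\inf_Ef$. Note that $E$ contains no minimizer of $f$.

*This infimum is not attained.* Suppose $x\in E$ and $f(x)=t$. Each $u\in[f<f(x)]$ is outside $E$, so that $\lambda(f(x)-f(u))<g(x)-g(u)$. By (9), $y\in T(x)$ implies $y/\lambda\in T(x)$. Iterating, we get $0\in T(x)$, so $x$ is a minimizer, which is impossible.

Hence there are $x_k\in E$ such that $s_k:=f(x_k)$ decreases strictly to $t$. Pick $y_k\in T(x_k)$. Then $y_k\in Y_s$ for $0<s\le s_k$.

*The set $[f\le t]$ is empty.* Suppose it contains a point $o$. We may assume that no $y_k$ is opposite to $y_1$: if infinitely many are, we keep only those and renumber, and otherwise we discard them. Let $z$ be the last point of $[f\le t]$ on the segment $[o,x_1]$. For $w\in\,]z,x_1]$ we have $s:=f(w)\in\,]t,s_1]$ and $\langle y_1,w-o\rangle>0$. For $k$ large, Lemma 11 (b), (c) give

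$$\lambda t+\mu\le g(x_k)\le\gamma_s(y_1)\le g(w).$$

Letting $w\to z$ we get $z\in E$, so the infimum is attained, a contradiction.

Therefore $t=0$ and $f$ has no minimizer. We may assume $s_1<f(v)$. Take $y\in T(v)$. By Lemma 11 (c), $\gamma_s(y)\le g(v)=0$ for $0<s\le f(v)$. Since $g(x_k)\ge\mu$, Lemma 11 (b) with $s=f(v)$ shows that every $y_k$ is opposite to $y$. Thus $\pm y\in Y_{s_k}$, and

$$\gamma_{s_k}(y)=0<\mu\le g(x_{k+1})\le\gamma_{s_k}(-y).$$

By Lemma 11 (a), $Y_{s_k}$ contains only multiples of $y$. The Hahn–Banach theorem then gives $\mathrm{cl}\,U_{s_k}=y^{-1}(I_k)$, where $(I_k)$ is a decreasing sequence of nonempty compact intervals. These sets have a common point, which is a minimizer of $f$. This contradiction ends the proof. □

## 6 Functions without lower subgradients

Let us now suppose that $X$ fails the RNP. We will build an increasing family of convex bodies $K_t$, generated by pieces indexed by points of the circle $\mathbb T=\mathbb R/\mathbb Z$. Just before any time $t$, on suitable small time scales, only the pieces indexed by a short arc grow at an appreciable speed. The failure of the RNP ensures that no point of $K_t$ is generated by arbitrarily short arcs. Every supporting hyperplane of $K_t$ therefore also leans on pieces which hardly move, and this rules out lower subgradients.

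We denote the distance in $\mathbb T$ by $|\omega-\omega'|$. For $S\subset\mathbb T$ of positive measure, $P(S)$ is the set of probability densities in $L^1(S)$. A sequence $(\rho_j)$ in $P(S)$ *concentrates at* $\omega$ if for each $\eta>0$ the integral of $\rho_j$ over $\{|\cdot-\omega|\ge\eta\}$ tends to $0$.

**Lemma 13** *If $X$ fails the RNP, there exist a compact set $S\subset\mathbb T$ of positive measure and a bounded linear operator $J:L^1(S)\to X$ such that $J1=0$ and*

$$\liminf_j\|J\rho_j-x\|\ge4$$

*for each $x\in X$ and each sequence $(\rho_j)$ in $P(S)$ which concentrates at a point.*

Proof. By [6, Theorem III.1.5 and Corollary V.3.8], there is a bounded operator $J_0:L^1(\mathbb T)\to X$ which is not of the form $\rho\mapsto\int\rho F$ with $F:\mathbb T\to X$ bounded and strongly measurable. Let $W$ be the closure of its range, a separable space. Choose $z_k$ in the unit ball of $X^*$ so that $i(w):=(\langle z_k,w\rangle)_k$ embeds $W$ isometrically in $\ell^\infty$.

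Let $G_k$ be a Borel representative of $J_0^*z_k$ bounded by $\|J_0\|$, and set $G(\omega):=(G_k(\omega))_k\in\ell^\infty$. The functions $\omega\mapsto\|G(\omega)-i(w)\|_\infty$ are measurable, and by separability so is $d(\omega):=\mathrm{dist}(G(\omega),i(W))$. If $d$ vanished almost everywhere, $F:=i^{-1}\circ G$ would be bounded and strongly measurable, and testing against the $z_k$ would show that it represents $J_0$. So by Lusin's theorem there are $\delta>0$ and a compact set $S$ of positive measure on which $d\ge\delta$ and to which all the $G_k$ have continuous restrictions.

If $(\rho_j)\subset P(S)$ concentrates at $\omega$, then $\omega\in S$ and $\langle z_k,J_0\rho_j\rangle\to G_k(\omega)$ for each $k$. Hence $\liminf_j\|J_0\rho_j-w\|\ge\delta$ for each $w\in W$. It follows that $\liminf_j\|J_0\rho_j-x\|\ge\delta/2$ for each $x\in X$, since otherwise some $w=J_0\rho_m$ would violate the preceding inequality. It remains to set

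$$J\rho:=\frac8\delta\Big(J_0\rho-\frac{\int\rho}{|S|}\,J_01_S\Big).\qquad\square$$

The next lemma prescribes the growth of the pieces.

**Lemma 14** *Let $\sigma:\,]0,1]\to\,]0,\infty[$ satisfy $\sigma(r)/r\to\infty$ as $r\to0$. There exist $r_1\in\,]0,1]$ and a continuous function $a:\mathbb R_+\times\mathbb T\to\mathbb R_+$, nondecreasing in its first variable, such that:*

*(a) $t/2\le a(t,\omega)\le2t$;*

*(b) $a(t+\sigma(r),\omega)\ge a(t,\omega)+4r$ for $0<r\le r_1$;*

*(c) for each $t>0$ there are sequences $t_n\to t$, with $t_n<t$, and $(\omega_n)$ in $\mathbb T$ such that for $n$ large*

$$a(t,\omega)-a(t_n,\omega)\le\tfrac2n(t-t_n)\quad\text{whenever }|\omega-\omega_n|>\tfrac2n .$$

Proof. Set $m_0=M_0=1$. For $n\ge1$ let $\varepsilon_n:=1/(nM_{n-1})$, and choose a continuous function $w_n:\mathbb T\to[\varepsilon_n,\infty[$ with mean $1$ such that $w_n(\omega)=\varepsilon_n$ for $|\omega|>1/n$. Set $m_n:=\varepsilon_nm_{n-1}$ and $M_n:=M_{n-1}\max w_n$.

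Choose $r_n$ decreasing strictly to $0$ such that $m_n\sigma(r)\ge5r$ on $]0,r_n]$. Then choose $\delta_n\in\,]0,4^{-n}]$ inductively, decreasing so fast that

$$e_n:=\sum_{k>n}M_{k-1}\delta_k\le\tfrac12\min\big(r_{n+1},\,\delta_n/n^2\big)\qquad\forall n\ge1 .$$

Define $\Phi_n(t,\omega):=\int_0^t\varphi_n(\tau,\omega)\,d\tau$, where

$$\varphi_n(\tau,\omega):=\begin{cases}1&\text{if }\tau\le2^{n+2}\delta_n,\\ w_n(\tau/\delta_n-\omega)&\text{otherwise.}\end{cases}$$

The function $\Phi_n$ is continuous, and $\Phi_n(\cdot,\omega)$ is increasing and fixes the multiples of $\delta_n$. Hence

$$|\Phi_n(t,\omega)-t|\le\min(\delta_n,\,2^{-n-2}t). \tag{10}$$

Set $a_0(t,\omega):=t$ and $a_n(t,\omega):=a_{n-1}(\Phi_n(t,\omega),\omega)$. The difference quotients of $a_n(\cdot,\omega)$ lie in $[m_n,M_n]$, and $|a_n-a_{n-1}|\le M_{n-1}\delta_n$. So $(a_n)$ converges uniformly to a continuous function $a$, nondecreasing in $t$, with $|a-a_n|\le e_n$.

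By (10), $a(t,\omega)/t$ lies between $\prod_{n\ge1}(1-2^{-n-2})$ and $\prod_{n\ge1}(1+2^{-n-2})$, which gives (a). For $r\in\,]r_{n+1},r_n]$ we get (b) from

$$a(t+\sigma(r),\omega)-a(t,\omega)\ge m_n\sigma(r)-2e_n\ge5r-r_{n+1}\ge4r .$$

For (c), take $t_n:=t-\delta_n/n$ and let $\omega_n$ be the class of $t/\delta_n$ in $\mathbb T$. For $n$ large one has $t_n>2^{n+2}\delta_n$. If moreover $|\omega-\omega_n|>2/n$, then $\varphi_n(\cdot,\omega)=\varepsilon_n$ on $[t_n,t]$, and

$$a(t,\omega)-a(t_n,\omega)\le M_{n-1}\varepsilon_n(t-t_n)+2e_n\le\tfrac2n(t-t_n).\qquad\square$$

**Theorem 15** *Suppose $X$ fails the RNP, and let $\sigma$ be as in Lemma 14.*

*(a) There is a real-valued $f\in\mathcal Q_b(X)$, with $0$ as its unique minimizer, such that $\partial^<f(x)=\emptyset$ for each $x\ne0$ and, for some $r_1>0$,*

$$\|x-x'\|\le r\ \Longrightarrow\ |f(x)-f(x')|\le\sigma(r)\qquad(0<r\le r_1). \tag{11}$$

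*(b) There is a 1-Lipschitzian $f\in\mathcal Q_b(X)$ such that $0\le f\le\frac23\|\cdot\|$ and $s_f=1$ on $X\setminus\{0\}$.*

Proof. We treat both cases at once, taking $\kappa=0$ for (a) and $\kappa=1$ for (b). Let $S$, $J$ and $a$ be given by the two lemmas, and write $a^t$ for the restriction of $a(t,\cdot)$ to $S$. For $t\ge0$ set

$$K_t:=\mathrm{cl}\bigcup_{\rho\in P(S)}\Big(J(a^t\rho)+\Big(\kappa t+\int a^t\rho\Big)B_X\Big).$$

The centers and radii of these balls are affine in $\rho$, so $K_t$ is convex. It is also closed and bounded, and $K_0=\{0\}$. With $\psi_y:=J^*y+\|y\|\in L^\infty(S)$, its support function is

$$h(t,y)=H(t,y)+\kappa t\|y\|,\qquad H(t,y):=\operatorname*{ess\,sup}_S\,a^t\psi_y .$$

Since $\int J^*y=\langle y,J1\rangle=0$, we have $\operatorname{ess\,sup}\psi_y\ge\|y\|$. Hence $H(t,y)\ge t\|y\|/2$, and $\psi_y$ may be replaced by $\psi_y^+$ in the definition of $H$. It follows that $H(\cdot,y)$ is nondecreasing; it is also continuous. For $t>0$ and $0<r\le r_1$, Lemma 14 (a), (b) give $a^{t+\sigma(r)}\ge(1+2r/t)a^t$, whence

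$$H(t+\sigma(r),y)\ge H(t,y)+r\|y\| .$$

By continuity this also holds for $t=0$. In terms of sets, we have shown that

$$K_t=\bigcap_{s>t}K_s,\qquad(\tfrac12+\kappa)tB_X\subset K_t,\qquad K_t+rB_X\subset K_{t+\sigma(r)},$$

and that $K_t+\kappa sB_X\subset K_{t+s}$ for all $s\ge0$.

So $f(x):=\min\{t\ge0:x\in K_t\}$ is a real-valued element of $\mathcal Q_b(X)$ with $[f\le t]=K_t$. Its only minimizer is $0$, and it satisfies (11). If $\kappa=1$, it is 1-Lipschitzian and $f\le\frac23\|\cdot\|$.

Let $x\ne0$, $t:=f(x)>0$ and $y\in\partial^<f(x)$. We claim that

$$\kappa\|y\|\ge1. \tag{12}$$

For $\kappa=0$ this proves (a). For $\kappa=1$ it proves (b), because $s_f\le1$ by Lemma 3.

For $0\le s<t$, the definition of $\partial^<f(x)$ gives $h(s,y)\le\langle y,x\rangle-(t-s)$. As $x\in K_t$ and $h(\cdot,y)$ is continuous, we obtain

$$h(t,y)=\langle y,x\rangle,\qquad h(t,y)-h(s,y)\ge t-s. \tag{13}$$

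Write $x=\lim_jx_j$, where $x_j=J(a^t\rho_j)+(\kappa t+\int a^t\rho_j)b_j$ with $\rho_j\in P(S)$ and $b_j\in B_X$. Since

$$\langle y,x_j\rangle\le\int a^t\psi_y\rho_j+\kappa t\|y\|\le h(t,y),$$

the first relation in (13) yields

$$\int a^t\psi_y\rho_j\to H(t,y). \tag{14}$$

Let $(t_n)$ and $(\omega_n)$ be as in Lemma 14 (c), and let $\bar\omega$ be a cluster point of $(\omega_n)$. Suppose $(\rho_j)$ concentrates at $\bar\omega$. With $\alpha:=a(t,\bar\omega)\ge t/2$ we then have $\|a^t\rho_j-\alpha\rho_j\|_1\to0$, so that

$$\limsup_j\|J\rho_j-x/\alpha\|\le(\kappa t+\alpha)/\alpha\le3,$$

contrary to Lemma 13.

Hence for some $\eta>0$ the set $S':=\{\omega\in S:|\omega-\bar\omega|\ge\eta\}$ satisfies $\limsup_j\int_{S'}\rho_j>0$. In view of (14), this forces

$$\operatorname*{ess\,sup}_{S'}\,a^t\psi_y=H(t,y).$$

For infinitely many $n$, all the points of $S'$ are at distance greater than $2/n$ from $\omega_n$. For such $n$, if large, Lemma 14 (c) gives

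$$H(t_n,y)\ge H(t,y)-\tfrac2n(t-t_n)\|\psi_y\|_\infty .$$

Inserting this in (13) with $s=t_n$, we get $1\le\kappa\|y\|+\frac2n\|\psi_y\|_\infty$, and (12) follows. □

When unbounded sublevel sets are allowed, the example can be carried into any infinite dimensional space, Hilbert spaces included.

**Corollary 16** *Suppose $\dim X=\infty$, and let $\sigma$ be as in Lemma 14 with $\sigma(r)\to0$ as $r\to0$. There is a nonconstant $f\in\mathcal Q_c(X)$ which satisfies (11) and has no lower subgradient outside its set of minimizers.*

Proof. The space $c_0$ fails the RNP [6]. Let $F$ be the function on $c_0$ given by Theorem 15 (a); it is continuous. Take a biorthogonal sequence $(x_n,x_n^*)$ in $X\times X^*$ with $\|x_n^*\|=1$, and set $Ax:=(\langle x_n^*,x\rangle/n)_{n\ge1}$. The operator $A:X\to c_0$ has norm at most $1$ and dense range. So $f:=F\circ A$ is a nonconstant element of $\mathcal Q_c(X)$ satisfying (11), and its set of minimizers is $\ker A$.

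Suppose $Ax\ne0$ and $y\in\partial^<f(x)$. The open set $U:=[F<F(Ax)]$ contains a ball centered at $0$, and $y$ is bounded above on $A^{-1}(U)$. Hence $|y|\le C\|A\cdot\|$ for some $C$, so that $y=z\circ A$ with $z\in c_0^*$. The inequality $\langle z,w-Ax\rangle\le F(w)-F(Ax)$ holds for $w\in U\cap A(X)$, hence for all $w\in U$ by continuity. Thus $z\in\partial^<F(Ax)$, which is impossible. □

Let us assemble the main results. We use the obvious fact that if $f$ has no lower subgradient outside its set of minimizers, then $\partial^<(2f)=\partial^<f$.

Proof of Theorem 1. Assertion (a) implies (b) by Lemma 5 and Propositions 6 and 7, and it implies (d) by Theorem 8 applied in both directions. Each of (b) and (d) implies (c), and (d) implies (f). Since a real-valued element of $\mathcal Q_b(X)$ is not constant, the fact above shows that (c) implies (e). Finally, each of (e) and (f) implies (a) by Theorem 15 with $\sigma(r)=\sqrt r$. □

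Proof of Theorem 2. Assertion (a) follows from Lemma 3 and Proposition 12. If $\dim X<\infty$, relations (3) and (5) follow from Lemma 9 and Propositions 6 and 10, and they imply uniqueness. If $\dim X=\infty$ and $f$ is given by Corollary 16, uniqueness fails for the pair $f$, $2f$. □

## 7 Comparison with other subdifferentials and role of the assumptions

Let us first check that the usual competitors of the lower subdifferential fail Theorem 1 (c) on the real line.

**Example.** For $c>0$ let $f_c(x):=|x|$ if $|x|\le1$, and $f_c(x):=|x|+c$ otherwise. These functions belong to $\mathcal Q_b(\mathbb R)$ and are even, and at $0$ none of the subdifferentials below depends on $c$. At $x>0$:

- the Greenberg–Pierskalla subdifferential and Crouzeix's tangential are $]0,\infty[$;
- the Fréchet, Hadamard and Clarke subdifferentials are $\{1\}$ for $x\ne1$ and $[1,\infty[$ for $x=1$;
- the Fenchel subdifferential is $\{1\}$ for $x\le1$ and is empty for $x>1$.

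None of them detects $c$, whereas $\partial^<f_c(x)=[1+c/(x-1),\infty[$ for $x>1$.

The remaining examples concern our assumptions. Boundedness from below cannot be omitted in Theorem 2.

**Example.** For $c\in[0,1]$, the Lipschitzian nondecreasing function $x\mapsto\min(x,cx)$ has lower subdifferential $[1,\infty[$ at every point of $\mathbb R$.

Continuity cannot be replaced by lower semicontinuity in Theorem 2 (b).

**Example.** Let $f$ be the polar angle on $\mathbb R_+^2\setminus\{0\}$, with $f(0)=0$ and $f=+\infty$ outside $\mathbb R_+^2$. Then $f\in\mathcal Q(\mathbb R^2)$. Suppose $f(x)>0$ and $y\in\partial^<f(x)$. Testing at $0$ gives $\langle y,x\rangle>0$. As $2x$ is in the closure of $[f<f(x)]$, we also have $\langle y,x\rangle\le0$. So there is no such $y$, and $\partial^<(2f)=\partial^<f$.

Finally, the lower slope cannot replace the lower subdifferential in Theorem 2, even for Lipschitzian functions on the Euclidean plane.

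**Example.** Let $C_t\subset X=\mathbb R^2$ be the closed cone of polar angles between $0$ and $\min(t,1)$, and let $f(x):=\min\{t\ge0:x\in C_t+tB_X\}$. This function is quasiconvex and 1-Lipschitzian. If $t=f(x)>0$ and $y\in\partial^<f(x)$, then $y\le0$ on $C_s$ for $s<t$, hence on $C_t$. Testing at $0$ we get $t\le\langle y,x\rangle\le t\|y\|$. Thus $s_f=0$ on $C_0$ and $s_f=1$ elsewhere. The function $\mathrm{dist}(\cdot,C_0)$ has the same lower slope, but it is unbounded on $C_1$, where $f\le1$.

## References

[1] M. Bachir, A. Daniilidis and J.-P. Penot, Lower subdifferentiability and integration, *Set-Valued Anal.* 10 (2002), 89-108.

[2] J. Bourgain, On dentability and the Bishop-Phelps property, *Israel J. Math.* 28 (1977), 265-271.

[3] R. Correa, Y. García and A. Hantoute, Integration formulas via the (Fenchel) subdifferential of nonconvex functions, *Nonlinear Anal.* 75 (2012), 1188-1201.

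[4] A. Daniilidis and D. Drusvyatskiy, The slope robustly determines convex functions, *Proc. Amer. Math. Soc.* 151 (2023), 4751-4756.

[5] L. De Pascale and P. Pegon, The quasi-convex Rockafellar theorem, *preprint*, arXiv:2610.20542, 2026.

[6] J. Diestel and J.J. Uhl, *Vector Measures*, Math. Surveys 15, Amer. Math. Soc., Providence, 1977.

[7] L. Ephremidze and N. Fujii, On the uniqueness of the one-sided maximal functions of Borel measures, *J. Math. Soc. Japan* 60 (2008), 695-717.

[8] M. Ivanov and N. Zlateva, Slopes and Moreau-Rockafellar theorem, arXiv:2309.03505, 2023.

[9] T.M. Lê and S. Tapia-García, On (discounted) global Eikonal equations in metric spaces, arXiv:2410.00530, 2024.

[10] J.-E. Martínez-Legaz, On lower subdifferentiable functions, in *Trends in Mathematical Optimization*, K.H. Hoffmann et al. eds., Birkhäuser, Basel, 1988, 197-232.

[11] A. Mas-Colell, The recoverability of consumers' preferences from market demand behavior, *Econometrica* 45 (1977), 1409-1430.

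[12] J.-P. Penot, Are generalized derivatives useful for generalized convex functions?, in *Generalized Convexity, Generalized Monotonicity: Recent Results*, J.-P. Crouzeix, J.-E. Martínez-Legaz and M. Volle eds., Kluwer, Dordrecht, 1998, 3-59.

[13] P. Pérez-Aros, D. Salas and E. Vilches, Determination of convex functions via subgradients of minimal norm, *Math. Program.* 190 (2021), 561-583.

[14] R.R. Phelps, *Convex Functions, Monotone Operators and Differentiability*, 2nd ed., Lecture Notes in Math. 1364, Springer, Berlin, 1993.

[15] F. Plastria, Lower subdifferentiable functions and their minimization by cutting planes, *J. Optim. Theory Appl.* 46 (1985), 37-53.

[16] R.T. Rockafellar, On the maximal monotonicity of subdifferential mappings, *Pacific J. Math.* 33 (1970), 209-216.

[17] C. Stegall, Optimization of functions on certain subsets of Banach spaces, *Math. Ann.* 236 (1978), 171-176.

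[18] L. Thibault and D. Zagrodny, Determining functions by slopes, *Commun. Contemp. Math.* 25 (2023).
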